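\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\uf}{\underline{f}}

\title{\bf Transferring False Discovery Rate Control from Independence to Correlated Two-Sided Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the false discovery rate (FDR) under dependence are usually proved one procedure at a time. This paper shows that, for two-sided tests of Gaussian means, a guarantee under independence already implies one under correlation. Take any procedure that treats the $p$-values symmetrically and has FDR at most $\alpha$ whenever they are independent with super-uniform nulls. If the smallest eigenvalue of the correlation matrix is at least a fixed $\tau\in(0,1)$, its FDR for two-sided $z$-tests is at most $\alpha^{\tau-o(1)}$ as $\alpha\to0$. This holds uniformly in the procedure, the number of tests, the means and the correlations. The exponent $\tau$ is sharp. It improves to $1$ when the guarantee under independence is proportional to the fraction of true nulls. For $t$-tests sharing an independent variance estimate with a fixed number $\nu$ of degrees of freedom, the sharp exponent is $\min\{\tau/(1-\tau),\nu/(\nu+1)\}$. The transfer fails for one-sided tests, and it fails without symmetry. The results determine rates; their constants are too large for numerical calibration.
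\end{abstract}

\section{Introduction}

Studies that test many hypotheses at once rarely produce independent test statistics. Yet much of the methodology built around the false discovery rate (FDR) of Benjamini and Hochberg (1995) has finite-sample guarantees only under independence. Examples include procedures that estimate the proportion $\pi_0$ of true nulls (Storey et al., 2004; Blanchard and Roquain, 2009), mirror procedures (Barber and Cand\`es, 2015; Lei and Fithian, 2018), and procedures for the local FDR (Soloff et al., 2024).

The Benjamini--Hochberg (BH) procedure itself is better understood. It is valid under positive regression dependence (Benjamini and Yekutieli, 2001; Sarkar, 2002), which covers one-sided Gaussian tests with nonnegative correlations. For two-sided Gaussian tests, Dobriban (2026) showed that it can exceed its level $\alpha$, and Lei (2026) showed that its FDR can reach the order $\alpha\sqrt{\log(1/\alpha)}$. Wei (2026) proved an upper bound of order $\alpha\log(1/\alpha)$ for all dimensions and correlation matrices. That proof combines a Gaussian maximal inequality with the linking theorem of Su (2018). It uses the fact that BH never rejects a $p$-value above $\alpha$ times the fraction of hypotheses rejected, which is the restriction that adaptive procedures are designed to relax.

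A second line of work modifies BH to suit the correlation matrix. Fithian and Lei (2022) calibrate each hypothesis conditionally, while Sarkar and Zhang (2025) shift the $p$-values. Ghosh and Sarkar (2025) explained the shift through a property they call positive left-tail dependence under the null (PLTDN). Their methods are built on the function
\[
H_\tau(u)=\bar\Psi_1\{\tau\bar\Psi_1^{-1}(u)\}=u^{\tau+o(1)}\qquad(u\to0),
\]
where $\bar\Psi_1$ is the $\chi^2_1$ survival function and one choice of $\tau$ is the smallest eigenvalue of the correlation matrix. These results, and their continuation in Ghosh and Sarkar (2026), concern particular step-up tests and involve corrections that grow with the number of hypotheses.

This paper asks how far correlation can damage an \emph{arbitrary} procedure that is valid under independence. There is reason to expect a negative answer. Zhang (2026) shows that the FDR of the mirror threshold, applied to signed Gaussian scores, tends to $1/2$ under any fixed positive equicorrelation.

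Two-sided tests turn out to behave differently. Suppose that a procedure is symmetric in the $p$-values and has FDR at most $\alpha$ under independence with super-uniform nulls. It need not be monotone, and it need not reject the smallest $p$-values. We prove that, over all such procedures, all dimensions, all means, and all correlation matrices with smallest eigenvalue at least a fixed $\tau\in(0,1)$, two-sided $z$-tests satisfy
\[
\sup\FDR=\alpha^{\tau+o(1)}\qquad(\alpha\to0).
\]
On the logarithmic scale, the function $H_\tau$ therefore gives the exact price of correlation for this whole class. One shift of the nominal level protects every procedure in the class, in every dimension. We also find the exact exponent for $t$-tests with a common variance estimate. Procedures with the stronger guarantee $\pi_0\alpha$ lose only a factor $\alpha^{-o(1)}$. For BH with $z$-tests, this last statement is weaker than Wei's; its content is that the form of the procedure does not matter.

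The proof rests on the fact that a symmetric procedure sees only the unordered sample. We show that, at a cost free of the dimension, this sample can be treated as if it contained a Poisson sample of valid null statistics independent of everything else. The guarantee under independence then applies, with all the other points declared to be signals. The closest earlier result of this kind is the comparison of randomly permuted independent samples with i.i.d.\ samples in $\chi^2$ divergence (Han and Niles-Weed, 2024; Liang and Han, 2025). We need a different comparison, one that allows unbounded Gaussian locations and loses no power of $\alpha$.

Section 2 proves that comparison. Sections 3 and 4 apply it to mean testing and variable selection, and Section 5 gives the lower bounds and counterexamples.

\section{Theoretical Foundation}

A procedure for $d$ hypotheses is a measurable map from $\bs P=(P_1,\dots,P_d)\in[0,1]^d$ to a rejection set $\cR\subseteq\{1,\dots,d\}$. It is \emph{symmetric} if permuting the $p$-values permutes the rejections in the same way. With $I_0$ the set of true nulls, $\FDR=E\{|\cR\cap I_0|/\max(|\cR|,1)\}$. A $p$-value is \emph{super-uniform} if $\Pr(P\le u)\le u$ for all $u\in[0,1]$.

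\begin{condition}\label{c:valid}
Let $I\subseteq\{1,\dots,d\}$ be arbitrary. Whenever the $P_i$, $i\in I$, are i.i.d.\ and super-uniform with a density, and the other $p$-values are constants, $E\{|\cR\cap I|/\max(|\cR|,1)\}$ is

\noindent a. at most $\alpha$, or

\noindent b. at most $\alpha|I|/d$.
\end{condition}

These follow from the usual statements $\FDR\le\alpha$ and $\FDR\le\pi_0\alpha$ for independent $p$-values with super-uniform nulls and arbitrary non-nulls. The plug-in procedures treated under independence by Blanchard and Roquain (2009) satisfy Condition \ref{c:valid}a. BH satisfies Condition \ref{c:valid}b.

Fix $\tau\in(0,1)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and $\phi_\tau$ for the $N(0,\tau)$ density.

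In this section $w_1,\dots,w_n$ are fixed numbers and $Y_i=|w_i+\sqrt\tau\,\varepsilon_i|$, with independent standard normal $\varepsilon_i$. For $y\ge0$, put
\[
f_i(y)=\phi_\tau(y-w_i)+\phi_\tau(y+w_i),\qquad f=\sum_{i=1}^nf_i,\qquad \bar F(y)=\int_y^\infty f .
\]
Thus $f_i$ is the density of $Y_i$. Let $\kappa\ge\kappa_0$ be an integer, where $\kappa_0$ is a sufficiently large constant depending only on $\tau$, and define
\[
D=\max\Big\{1,\ \max_{k=0,\dots,2\kappa}\bar F(k)/f(k)\Big\}.
\]
This quantity is large when few of the $Y_i$ are expected near zero, or when they fall into well-separated clusters.

\begin{condition}\label{c:tail}
$f'(y)\le-yf(y)/100$ for all $y\ge\kappa$.
\end{condition}

The function
\begin{equation}\label{e:cosh}
\log f_i(y)+y^2/(2\tau)=\text{constant}+\log\cosh(w_iy/\tau)
\end{equation}
is nondecreasing and convex on $[0,\infty)$. Its monotonicity says that the shifted $p$-value $\bar\Psi_1(Y_i^2/\tau)$ has a concave distribution function, which is the fact behind PLTDN. Sums of log-convex functions are log-convex, so $\log f(y)+y^2/(2\tau)$ is also nondecreasing and convex.

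\begin{lemma}\label{l:shape}
Under Condition \ref{c:tail}, the following hold.

\noindent (i) For $0\le y\le z$, $f_i(z)\ge e^{-(z^2-y^2)/(2\tau)}f_i(y)$. Also $-y/\tau\le f'(y)/f(y)\le\kappa/\tau$.

\noindent (ii) For each $y\ge\kappa$ there is a set $J(y)$ of indices with $\sum_{i\in J(y)}f_i(y)\ge\tau f(y)/200$ and
\[
f_i(z)\ge\exp\Big\{\frac{y(y-z)}{200}-\frac{(y-z)^2}{2\tau}\Big\}f_i(y),\qquad i\in J(y),\ 0\le z\le y .
\]
\end{lemma}

\begin{proof}
The lower bounds in (i) follow from monotonicity in \eqref{e:cosh}. For $y\le\kappa$, convexity gives $f'(y)/f(y)\le f'(\kappa)/f(\kappa)+\kappa/\tau\le\kappa/\tau$, and for $y\ge\kappa$ the derivative is negative. For (ii), let $J(y)=\{i:f_i'(y)/f_i(y)\le-y/200\}$ and let $\pi$ be its share of $f(y)$. Then $-y/100\ge f'(y)/f(y)\ge-\pi y/\tau-y/200$, so $\pi\ge\tau/200$. The displayed bound is the tangent-line inequality for \eqref{e:cosh} at $y$.
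\end{proof}

A \emph{weight} is a measurable function $a(y;\bs y')\ge0$ on $[0,\infty)\times[0,\infty)^{n-1}$ that is symmetric in the coordinates of $\bs y'$ and satisfies $\sum_{i=1}^na(y_i;\bs y_{-i})\le1$ for every $\bs y$. In the application, $a(y_i;\bs y_{-i})$ is the contribution of the $i$th null to the false discovery proportion.

\begin{theorem}\label{t:embed}
Assume Condition \ref{c:tail}. Let $g=\theta f+nh$, where $0<\theta\le1$ and $0\le h\le\ind_{[0,1]}$, and write $|g|=\int g$. Let $a$ be a weight and $\alpha_0,\alpha_1\ge0$. Suppose that, for every $m\le n$,
\begin{equation}\label{e:hyp}
E\sum_{i=1}^ma(Y_i^*;\bs Y^*_{-i})\le\alpha_0+\alpha_1m
\end{equation}
whenever $Y_1^*,\dots,Y_m^*$ are i.i.d.\ with density $g/|g|$ and $Y^*_{m+1},\dots,Y_n^*$ are constants. Then
\[
E\sum_{i=1}^na(Y_i;\bs Y_{-i})\le\kappa^{C\kappa}\,\frac{D\alpha_0+|g|\alpha_1}{\theta}+Ce^{-\kappa^2}.
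\]
\end{theorem}

The proof splits each $f_i$ into components shared by all indices, a device also used in the analysis of shuffled data by Balle et al.\ (2019). Some components emit a sparse, nearly Poisson, set of points. Others move points at random between neighboring intervals, which conceals where the emitted points came from.

\begin{proof}
{\bf Step 1: Splitting the densities.} For $k\ge0$, let $B_k=[k,k+1)$ and $u_k=k+\kappa$. Cut $B_k$ into $k+1$ intervals of equal length, called cells. For a cell $b\subseteq B_k$, of length $|b|$, put
\[
q_b=u_k^{-7},\qquad r(b)=\begin{cases}k,&k<2\kappa,\\k-2,&k\ge2\kappa,\end{cases}\qquad
\lambda_b=\eta|b|\sup_bf,\qquad\text{where }\eta=\frac{e^{-C_1\kappa}}{D}.
\]
Here $C_1$ is a sufficiently large constant depending only on $\tau$. Write $U_B$ for the uniform density on $B$ and $\uf_i(B)=\inf_Bf_i$. Define
\[
\bar p_{ib}=\frac{|b|}8\min\Big\{\frac{\uf_i(b)}{q_b},\ \uf_i(B_{r(b)})\Big\},\qquad
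p'_{ij}=\frac{\uf_i(B_j\cup B_{j+1})}4\quad(j\ge0),\qquad p''_i=\frac{\uf_i(B_0)}4 .
\]
We first check that
\begin{equation}\label{e:cap}
\lambda_b\le q_b\sum_i\bar p_{ib}\qquad\text{for every cell }b\subseteq B_k.
\end{equation}
If $k<2\kappa$, this holds because $q_b\ge(3\kappa)^{-7}$ and, by Lemma \ref{l:shape}(i), $\sum_i\uf_i(B_k)\ge e^{-C\kappa}\sup_{B_k}f$. If $k\ge2\kappa$, let $y$ be the left endpoint of $b$, so that $\sup_bf=f(y)$. For $i\in J(y)$, Lemma \ref{l:shape} gives $\uf_i(b)\ge e^{-1/\tau}f_i(y)$ and
\[
q_b\uf_i(B_{k-2})\ge(2k)^{-7}e^{k/200-9/(2\tau)}f_i(y)\ge f_i(y).
\]
Summing over $J(y)$ proves \eqref{e:cap}.

Call $b\subseteq B_k$ \emph{active} if $\lambda_b\ge u_k^{-4}$. Only finitely many cells are active. For these, choose $0\le p_{ib}\le\bar p_{ib}$ with $q_b\sum_ip_{ib}=\lambda_b$, and for the others let $p_{ib}=0$. Then
\begin{equation}\label{e:split}
f_i\ \ge\ \sum_bp_{ib}\{q_bU_b+(1-q_b)U_{B_{r(b)}}\}+\sum_jp'_{ij}\frac{U_{B_j}+U_{B_{j+1}}}2+p_i''U_{B_0},
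\end{equation}
since the three terms on the right are at most $3f_i/8$, $f_i/4$ and $f_i/4$.

Put $\bar\ell_j=\sum_ip'_{ij}$ and $j_i=\lfloor|w_i|\rfloor$, and let $v_j$ be the sum of $\lambda_b$ over the active cells with $r(b)>j$. Call $j$ \emph{used} if $v_j>0$ or $j<\max_ij_i$. We claim that
\begin{equation}\label{e:links}
v_j\le\bar\ell_j\quad(j\le2\kappa),\qquad\qquad v_j+1\le Ce^{-j/200}\bar\ell_j\quad(j>2\kappa,\ j\text{ used}).
\end{equation}
By Lemma \ref{l:shape}(i), $f$ varies by at most a factor $e^{\kappa/\tau}$ on any cell. For $j\le2\kappa$ we thus have $v_j\le\eta e^{\kappa/\tau}\bar F(j)\le\eta De^{\kappa/\tau}f(j)$, whereas $\bar\ell_j\ge e^{-C\kappa}f(j)$. This proves the first claim.

Now let $j>2\kappa$. Lemma \ref{l:shape}(ii) gives $\bar\ell_j\ge cf(j+2)$. Condition \ref{c:tail} gives $f(k+1)\le e^{-k/100}f(k)$ for $k\ge\kappa$, so
\[
v_j\le\sum_{k\ge j+3}f(k)\le2e^{-j/100}f(j+2).
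\]
If $j$ is used, some $k\ge j+3$ has $f(k)\ge(2k)^{-4}$. Indeed, either such a $B_k$ contains an active cell, or we may take $k=\max_ij_i+2$, for which $f(k)\ge\phi_\tau(2)$. Hence $f(j+2)\ge f(k-1)\ge e^{(k-1)/100}(2k)^{-4}\ge e^{j/200}$. This proves the second claim.

\medskip\noindent{\bf Step 2: Concentration of counts.} Using \eqref{e:split}, generate the points independently, giving each a type and a destination as follows.
\begin{itemize}
\item With probability $p_{ib}$, point $i$ has \emph{cell type} $b$. It is then \emph{emitted} to $b$ with probability $q_b$, and otherwise goes to $B_{r(b)}$.
\item With probability $p'_{ij}$, it has \emph{link type} $j$, and goes to $B_j$ or $B_{j+1}$ with equal probabilities.
\item With probability $p_i''$, it has \emph{base type} and goes to $B_0$.
\item Otherwise it is \emph{residual}, and is drawn from the normalized remainder in \eqref{e:split}.
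\end{itemize}
A non-residual point is uniform on its destination. Let $m_b$, $\ell_j$ and $M$ count the points of cell type $b$, link type $j$ and base type. Let $\zeta_b$ count the points emitted to $b$, let $\xi_j$ count the points of link type $j$ that go to $B_{j+1}$, and put $Z_j=\sum_{b:r(b)>j}\zeta_b$. Then
\[
EZ_j=v_j,\qquad E\ell_j=\bar\ell_j,\qquad EM\ge cf(0)\ge cn/D,\qquad Em_b=\lambda_b/q_b\ge u_k^3\quad(b\subseteq B_k\text{ active}).
\]

Attach the number $u=u_k$ to $m_b$ for $b\subseteq B_k$, the number $u=u_j$ to $\ell_j$ and $Z_j$, and $u=u_0$ to $M$. For $l=1,2$, let $\cE_l$ be the event that each of these counts $N$ satisfies
\[
|N-EN|\le2u\sqrt{EN}+lu^2 .
\]
Each count is a sum of independent indicators. Bernstein's inequality therefore gives
\begin{equation}\label{e:bad}
\Pr(\cE_1^c)\le\sum_{k\ge0}2(k+4)e^{-u_k^2}\le Ce^{-\kappa^2}.
\end{equation}
On $\cE_2$ we have $N\ge EN/2-4u^2$, and hence $N+1\ge(EN+1)/(9u^2)$. So $\cE_2$ is contained in the event $\cG$, determined by the types, on which
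\begin{equation}\label{e:G}
\ell_j+1\ge\frac{\bar\ell_j+1}{9u_j^2}\ \text{ for all }j,\qquad M+1\ge\eta n,\qquad m_bq_b\ge\frac{\lambda_b}4\ \text{ for all active }b .
\end{equation}

\medskip\noindent{\bf Step 3: Leaving one point out.} Let $\cE^{(i)}$ be the event that $\cE_1$ holds for some choice of the type and destination of point $i$. It depends only on the other points. Changing one point changes each count by at most one, so $\cE_1\subseteq\cE^{(i)}\subseteq\cE_2$. Let $O_i$ be the event that point $i$ has link type $j_i$ and goes to $B_{j_i}$. It is independent of the other points, and $\Pr(O_i)\ge\phi_\tau(2)/8$. Consequently,
\begin{align}
E\{a(Y_i;\bs Y_{-i})\ind_{\cE_1}\}&\le\int f_i(y)E\{a(y;\bs Y_{-i})\ind_{\cE^{(i)}}\}\,dy\nonumber\\
&\le C\int f_i(y)E\{a(y;\bs Y_{-i})\ind_{\cE_2\cap O_i}\}\,dy.\label{e:loo}
\end{align}

\medskip\noindent{\bf Step 4: Decoupling the emitted points.} Let $\cF$ be generated by the types and by the positions of the residual points, and let $n_*$ be the number of non-residual points. Consider finitely supported arrays $\bs z=(z_b)$ and $\bs t=(t_j)_{j\ge0}$ of integers. Call $(\bs z,\bs t)$ \emph{admissible} if the entries are nonnegative, $\bs t$ is nonincreasing, and
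\[
n_0(\bs z,\bs t):=n_*-1-t_0-\sum_bz_b\ \ge\ M.
\]
In that case, let $\bar a(y;\bs z,\bs t)$ be the mean of $a(y;\cdot)$ when its $n-1$ remaining arguments are the residual points together with independent uniform points: $z_b$ in each cell $b$, $t_{j-1}-t_j$ in each $B_j$ with $j\ge1$, and $n_0(\bs z,\bs t)$ in $B_0$. Otherwise put $\bar a=0$. Define
\[
T_j^{(i)}=t_j^\circ+\xi_j-s_j^{(i)},\qquad t_j^\circ=\sum_{j'>j}\ell_{j'}+\sum_{b:r(b)>j}m_b,\qquad s_j^{(i)}=Z_j+\ind(j<j_i).
\]
On $O_i$, the variable $T_j^{(i)}$ counts the points other than $i$ that lie in $[j+1,\infty)$ and are neither residual nor emitted. The pair $(\bs\zeta,\bs T^{(i)})$ is then admissible, since all $M$ base points lie in $B_0$. Thus
\begin{equation}\label{e:abar}
E\{a(y;\bs Y_{-i})\ind_{\cE_2\cap O_i}\mid\cF\}\le E\{\bar a(y;\bs\zeta,\bs T^{(i)})\ind_{\cE_2}\mid\cF\}.
\end{equation}

Given $\cF$, the variables $\zeta_b\sim\Bin(m_b,q_b)$ and $\xi_j\sim\Bin(\ell_j,1/2)$ are all independent, and $s_j^{(i)}$ is a function of $\bs\zeta$. For used $j$, let $\mathcal S_j$ be the set of integers within $\Delta_j=5u_j^2\sqrt{v_j+1}$ of $v_j$. For the other $j$, let $\mathcal S_j=\{0\}$. On $\cE_2$, we have $s_j^{(i)}\in\mathcal S_j$ for all $i$ and $j$. Following the normalized maximum likelihood idea of Shtarkov (1987), put
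\[
e_j(t)=\max_{s\in\mathcal S_j}\Pr(t_j^\circ+\xi_j-s=t\mid\cF).
\]
Then
\begin{equation}\label{e:dom}
\Pr(\bs\zeta=\bs z,\ \bs T^{(i)}=\bs t,\ \cE_2\mid\cF)\le\ind_{\cG}\Pr(\bs\zeta=\bs z\mid\cF)\prod_je_j(t_j).
\end{equation}
The $\Bin(\ell,1/2)$ probabilities are unimodal and at most $(\ell+1)^{-1/2}$. Hence, on $\cG$ and for used $j$,
\[
\sum_te_j(t)\le1+\frac{2\Delta_j}{\sqrt{\ell_j+1}}\le1+30u_j^3\Big(\frac{v_j+1}{\bar\ell_j+1}\Big)^{1/2}.
\]
For the other $j$ the sum is one. By \eqref{e:links}, the product of all these sums is at most
\[
\{1+30(3\kappa)^3\}^{2\kappa+1}\exp\Big(C\sum_jj^3e^{-j/400}\Big)\le\kappa^{C\kappa}.
\]
So $\prod_je_j(t_j)\le\kappa^{C\kappa}\rho(\bs t)$ on $\cG$, where $\rho$ is an $\cF$-measurable probability mass function that does not depend on $i$, $y$ or $\bs z$.

Next let $\lambda_b'=m_bq_b$ for active cells and $\lambda'_b=\lambda_b$ for the others. Let $\Po(\bs z)$ be the joint mass function of independent Poisson variables with means $\lambda_b'$. By Result \ref{r:bin} in Appendix A,
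\[
\Pr(\bs\zeta=\bs z\mid\cF)\le\Po(\bs z)\prod_{b\text{ active}}(1-q_b)^{-1}\prod_{b\text{ inactive}}e^{\lambda_b}\le C\,\Po(\bs z).
\]
Combining this with \eqref{e:loo}--\eqref{e:dom} and summing over $i$ gives
\begin{equation}\label{e:sum}
E\sum_ia(Y_i;\bs Y_{-i})\ind_{\cE_1}\le\kappa^{C\kappa}E\Big\{\ind_{\cG}\sum_{\bs t}\rho(\bs t)\,\Xi(\bs t)\Big\},
\end{equation}
where $\Xi(\bs t)=\int f(y)\sum_{\bs z}\Po(\bs z)\bar a(y;\bs z,\bs t)\,dy$.

\medskip\noindent{\bf Step 5: Using the guarantee under independence.} Fix an outcome of $\cF$ in $\cG$, and a sequence $\bs t$ with $\Xi(\bs t)>0$. Put $n'=n_*-t_0$. Let $\Pi$ be a Poisson process on $[0,\infty)$ with intensity
\begin{equation}\label{e:int}
\sum_b\lambda_b'U_b+\frac{M+1}2U_{B_0}.
\end{equation}
If $|\Pi|\le n'$, complete $\Pi$ to $n$ points by adding the residual points, $t_{j-1}-t_j$ uniform points in each $B_j$ with $j\ge1$, and $n'-|\Pi|$ uniform points in $B_0$.

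By \eqref{e:G}, the intensity \eqref{e:int} is at least $\eta g/4$ almost everywhere. So $\Pi$ is the union of a Poisson process $\Pi_0$ of intensity $\eta g/4$ and an independent remainder. Given $|\Pi_0|$ and all points outside $\Pi_0$, the points of $\Pi_0$ are i.i.d.\ with density $g/|g|$. Hence \eqref{e:hyp} yields
\begin{equation}\label{e:fake}
E\Big\{\ind(|\Pi|\le n')\sum_{y\in\Pi_0}a(y;\text{the other }n-1\text{ points})\Big\}\le\alpha_0+\frac{\eta|g|}4\alpha_1 .
\end{equation}
Mecke's formula (Last and Penrose, 2017, Chapter 4) states that, for a Poisson process $\Pi_0$ with intensity $\Lambda$ and a measurable $G\ge0$, $E\sum_{y\in\Pi_0}G(y,\Pi_0\setminus\{y\})=\int EG(y,\Pi_0)\Lambda(y)\,dy$. The left side of \eqref{e:fake} therefore equals
\[
\frac\eta4\int g(y)\,E\big\{\ind(|\Pi|\le n'-1)\,a(y;\Pi\text{ completed to }n-1\text{ points})\big\}\,dy,
\]
where the completion now adds one point fewer in $B_0$.

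To bound this from below, generate $\Pi$ term by term from \eqref{e:int}. This gives cell counts $\bs z$ with law $\Po$, and an independent Poisson number $N$, with mean $(M+1)/2$, of further uniform points in $B_0$. If $(\bs z,\bs t)$ is admissible and $N\le M$, then $|\Pi|\le n'-1$ and the completed sample has exactly the law that defines $\bar a(y;\bs z,\bs t)$. Markov's inequality gives $\Pr(N\le M)\ge1/2$. Since $g\ge\theta f$, the left side of \eqref{e:fake} is at least $\eta\theta\,\Xi(\bs t)/8$. Thus
\[
\Xi(\bs t)\le\frac{8e^{C_1\kappa}D\alpha_0+2|g|\alpha_1}\theta .
\]
Insert this in \eqref{e:sum}. On $\cE_1^c$ the total weight is at most one, so \eqref{e:bad} completes the proof.
\end{proof}

\section{Two-Sided Tests of Correlated Gaussian Means}

Let $\bs X\sim N_d(\bs\mu,\bs\Sigma)$, where $\bs\Sigma$ is a correlation matrix with $\lambda_{\min}(\bs\Sigma)\ge\tau$. The matrix need not be known. We test $\mu_i=0$ against $\mu_i\neq0$, for $i=1,\dots,d$, in two settings.

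\medskip\noindent{\bf Setting 1 (Known variance).} The $p$-values are $P_i=2\bar\Phi(|X_i|)$.

\medskip\noindent{\bf Setting 2 (Estimated common variance).} The $p$-values are those of two-sided $t_\nu$-tests based on $X_i/S$. Here $\nu\ge1$, and $\nu S^2\sim\chi^2_\nu$ is independent of $\bs X$.

\medskip
In either setting, let $\cW(\alpha)$ be the supremum of the FDR over $d$, $\bs\mu$, all such $\bs\Sigma$, and all symmetric procedures satisfying Condition \ref{c:valid}a. Throughout, $0<\alpha\le0.1$ and $L=\log(1/\alpha)$.

We may write $\bs X=\bs\mu+\bs W+\sqrt\tau\,\bs\varepsilon$, where $\bs W\sim N_d(\bs0,\bs\Sigma-\tau\bs I)$ and $\bs\varepsilon\sim N_d(\bs0,\bs I)$ are independent. Given $\bs W$, the absolute null statistics have the form studied in Section 2. The next lemma controls the resulting random function $f$. Its proof is in Appendix A.

\begin{lemma}\label{l:profile}
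Let $(W_1,\dots,W_n)$ be any centered Gaussian vector with variances $1-\tau$, and form $f$ with $w_i=W_i$.

\noindent (i) The variable $A=\sup_{y\ge0}f(y)/\{2n\phi(y)\}$ satisfies $\Pr(A>x)\le1/(x\sqrt\tau)$ for $x>0$.

\noindent (ii) For $y,s\ge0$, $\Pr\{\bar F(y)>8e^{(s+8)^2/(2\tau)}f(y)\}\le e^{-s^2/\{2(1-\tau)\}}$.

\noindent (iii) Condition \ref{c:tail} fails with probability at most $e^{-c\kappa^2}$.
\end{lemma}

Thus $A$ has tail exponent at least $1$, and $D$ has tail exponent at least $\tau/(1-\tau)$. The reciprocals of these two numbers add up to $1/\tau$, which explains the exponent in the main result.

\begin{theorem}\label{t:z}
In Setting 1, there is a constant $C$, depending only on $\tau$, such that
\[
\alpha^\tau e^{-C\sqrt L}\ \le\ \cW(\alpha)\ \le\ \alpha^\tau e^{C\sqrt L\log L}.
\]
A symmetric procedure satisfying Condition \ref{c:valid}b has $\FDR\le\alpha\,e^{C\sqrt L\log L}$.
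\end{theorem}

\begin{proof}
The lower bound is proved in Section 5. For the upper bounds, assume $n=|I_0|\ge1$. Choose $\kappa=\lceil C_2\sqrt L\rceil$, with $C_2$ so large that $\kappa\ge\kappa_0$ and the error terms in Theorem \ref{t:embed} and Lemma \ref{l:profile}(iii) add up to at most $\alpha$. Write $K$ for any factor of the form $e^{C\sqrt L\log L}$, so that $\kappa^{C\kappa}\le K$.

Condition on $\bs W$ and on the $\varepsilon_j$ with $j\notin I_0$. This fixes the non-null $p$-values. Regard $\ind(i\in\cR)/\max(|\cR|,1)$, for $i\in I_0$, as a function of the absolute null statistics. Because the procedure is symmetric, this function has the form $a(y_i;\bs y_{-i})$ for a weight $a$.

Both $f/n$ and $2\phi$ are densities on $[0,\infty)$, so $A\ge1$. Take
\[
\theta=\frac1{2A},\qquad h(y)=2\phi(y)\,\ind\{2\bar\Phi(y)\ge1/2\}.
\]
Then $h\le\ind_{[0,1]}$ and $n/2\le|g|\le n$. If $Y^*$ has density $g/|g|$, its $p$-value has density $g(y)/\{2\phi(y)|g|\}$ at $2\bar\Phi(y)$. This density is
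\begin{equation}\label{e:class}
\text{at most one on }(0,1/2)\quad\text{and at least one on }(1/2,1),
\end{equation}
so the $p$-value is super-uniform. Condition \ref{c:valid}a now gives \eqref{e:hyp} with $(\alpha_0,\alpha_1)=(\alpha,0)$, and Condition \ref{c:valid}b gives it with $(\alpha_0,\alpha_1)=(0,\alpha/d)$. Theorem \ref{t:embed} yields, respectively,
\begin{equation}\label{e:two}
\FDR\le\alpha+E\min(1,K\alpha AD),\qquad\qquad\FDR\le\alpha+E\min(1,K\alpha A).
\end{equation}
Integrating Lemma \ref{l:profile}(i) shows that $E\min(1,xA)\le CxL$ for $x\ge\alpha$. This settles the second case. For the first, apply Lemma \ref{l:profile}(ii) with $s^2=2\tau(1-\tau)L$ at $y=0,\dots,2\kappa$. Outside an event of probability at most $(2\kappa+1)\alpha^\tau$, we get $D\le K\alpha^{\tau-1}$. Hence $\FDR\le K\alpha^\tau+E\min(1,K\alpha^\tau A)\le K\alpha^\tau$.
\end{proof}

Inverting the upper bound gives a correction that does not look inside the procedure.

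\begin{corollary}[Shifting the level]\label{c:shift}
There is a constant $C'$, depending only on $\tau$, with the following property. Every symmetric procedure satisfying Condition \ref{c:valid}a at level $\tilde\alpha=\alpha^{1/\tau}e^{-C'\sqrt L\log L}$ has $\FDR\le\alpha$ in Setting 1, for all $d$, $\bs\mu$ and $\bs\Sigma$ with $\lambda_{\min}(\bs\Sigma)\ge\tau$. The exponent $1/\tau$ cannot be reduced.
\end{corollary}

\begin{remark}
With $\tau=\lambda_{\min}(\bs\Sigma)$, the shifted BH method of Ghosh and Sarkar (2025) compares the original ordered $p$-values with $H_\tau\{iH_\tau^{-1}(\alpha/d)\}$. For fixed $\alpha$ and $\tau$, even the largest of these constants is $d^{\tau-1+o(1)}$, which tends to zero. Corollary \ref{c:shift} applies essentially the same map $H_\tau^{-1}$ once, to the level, and $d$ does not enter.
\end{remark}

\begin{remark}\label{r:ext}
The proof of the upper bounds in Theorem \ref{t:z} uses Condition \ref{c:valid} only for null densities satisfying \eqref{e:class}, and it works for any weight. This has four consequences in Setting 1.

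(a) \emph{Mirror procedures.} A density satisfying \eqref{e:class} is no larger at $p<1/2$ than at $1-p$. The Barber--Cand\`es procedure has $\FDR\le\alpha$ for independent nulls of this kind (Lei and Fithian, 2018). Applied to two-sided $p$-values, it therefore has $\FDR\le\alpha^\tau e^{C\sqrt L\log L}$.

(b) \emph{Boundary FDR.} The support line procedure rejects the $k$ smallest $p$-values, where $k\ge0$ maximizes $\alpha k/d-P_{(k)}$ and $P_{(0)}=0$. With the other $p$-values fixed, the values of $P_i$ that make it the last rejection form a subset of $[0,\alpha]$ of measure at most $\alpha/d$ (Soloff et al., 2024). Put weight one on the last rejection, shared equally among ties. Then \eqref{e:hyp} holds with $(\alpha_0,\alpha_1)=(0,\alpha/d)$. So the last rejection is a true null with probability at most $\alpha e^{C\sqrt L\log L}$.

(c) \emph{Familywise error.} Use the weight $\ind(i\in\cR)/\max(|\cR\cap I_0|,1)$. If a symmetric procedure has familywise error rate at most $\alpha$ in the models of Condition \ref{c:valid}, this rate is at most $\alpha^\tau e^{C\sqrt L\log L}$ in Setting 1.

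(d) \emph{Groups.} Suppose a procedure is symmetric only within each of $G$ prespecified groups. Apply the proof to the nulls in one group at a time, conditioning on all the other statistics. The upper bounds are multiplied by $G$.
\end{remark}

Estimating the variance changes the exponent.

\begin{theorem}\label{t:t}
In Setting 2, the following hold.

\noindent (i) For fixed $\tau$ and $\nu$, $\cW(\alpha)=\alpha^{\gamma^*+o(1)}$ as $\alpha\to0$, where
\[
\gamma^*=\min\Big(\frac\tau{1-\tau},\ \frac\nu{\nu+1}\Big).
\]

\noindent (ii) For $0<\gamma<\tau$, $\cW(\alpha)\le C(\tau,\gamma)\alpha^\gamma$ for all $\nu\ge\tau/(1-\tau)$.

\noindent (iii) For $0<\gamma<1$, a symmetric procedure satisfying Condition \ref{c:valid}b has $\FDR\le C(\tau,\gamma)\alpha^\gamma$ for all $\nu$.
\end{theorem}

\begin{proof}
The lower bound in (i) is proved in Section 5. Keep the notation of the preceding proof, and condition also on $S=s$. An absolute statistic now gives a uniform $p$-value when it has density $\psi_s(y)=2t_\nu(y/s)/s$, where $t_\nu$ is the Student density. Put
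\[
A_s=\sup_{y\ge0}\frac{f(y)}{n\psi_s(y)}\ge1,\qquad s_1=\min(s,1),\qquad\theta=\frac{s_1}{4A_s},\qquad h=\ind_{[0,s_1]}.
\]
Then $ns_1\le|g|\le5ns_1/4$. On $[0,s_1]$ we have $g/|g|\ge0.8/s\ge\psi_s$, and beyond $s_1$ we have $g/|g|\le\psi_s$. The corresponding $p$-value is therefore super-uniform. In place of \eqref{e:two}, Theorem \ref{t:embed} gives
\[
\FDR\le\alpha+E\min\Big\{1,\frac{K\alpha A_SD}{\min(S,1)}\Big\},\qquad\qquad\FDR\le\alpha+E\min(1,K\alpha A_S)
\]
under Conditions \ref{c:valid}a and \ref{c:valid}b, respectively. We use $\min(1,x)\le x^\gamma$. Since $K=\alpha^{-o(1)}$ and each range of $\gamma$ is open, it suffices to bound the relevant $\gamma$th moments by a multiple of $\kappa$. Constants below may depend on the orders of the moments. By Lemma \ref{l:profile},
\begin{equation}\label{e:mom}
EA^r\le C\quad(0<r<1),\qquad\qquad ED^r\le C\kappa\quad\{0<r<\tau/(1-\tau)\}.
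\end{equation}

For (i), allow constants to depend on $\nu$. We have $\psi_s(y)\ge cs^\nu(s+y)^{-\nu-1}$ and $f_i(y)\le2\phi_\tau(y-|W_i|)$. Therefore
\[
\frac{A_S}{\min(S,1)}\le CS^{-\nu-1}(1+S)^{\nu+2}\bar A,\qquad\bar A=\frac1n\sum_{i\in I_0}(1+|W_i|)^{\nu+1}.
\]
Let $\gamma<\gamma^*$. The factor involving $S$ is independent of $\bs W$, and has a finite $\gamma$th moment because $\gamma(\nu+1)<\nu$. Every moment of $\bar A$ is bounded uniformly in $n$. So \eqref{e:mom} and H\"older's inequality give $E(\bar AD)^\gamma\le C\kappa$.

For (ii) and (iii), put $I(s)=(s^2-1)/2-\log s$ and $v=s^2+y^2/\nu$. Since $t_\nu(0)\ge1/\pi$,
\[
\frac{2\phi(y)}{\psi_s(y)}\le Cs^{-\nu}e^{\nu s^2/2}\,v^{(\nu+1)/2}e^{-\nu v/2}\le Ce^{\nu I(s)},
\]
where the last step maximizes over $v>0$. Thus $A_S\le CAe^{\nu I(S)}$, with $C$ free of $\nu$. By Stirling's formula, $S$ has density at most $\sqrt\nu\,s^{-1}e^{-\nu I(s)}$. Hence, for $\delta\in\{0,\gamma\}$,
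\[
E\,\frac{e^{\gamma\nu I(S)}}{\min(S,1)^\delta}\le\sqrt\nu\int_0^\infty\frac{e^{-(1-\gamma)\nu I(s)}}{s\min(s,1)^\delta}\,ds .
\]
The integral is finite at $\nu=\nu_0$ if $(1-\gamma)\nu_0>\delta$. The right side is then bounded over $\nu\ge\nu_0$, because $I(s)\ge(s-1)^2/2$. For (ii), take $\delta=\gamma$ and $\nu_0=\max\{1,\tau/(1-\tau)\}$, and use
\[
E(AD)^\gamma\le(EA^{\gamma/\tau})^\tau(ED^{\gamma/(1-\tau)})^{1-\tau}\le C\kappa.
\]
For (iii), take $\delta=0$ and $\nu_0=1$, and use $EA^\gamma\le C$.
\end{proof}

\section{FDR Bounds for Variable Selection}

Suppose a response vector follows a linear model with a fixed $N\times d$ design $\bs Z$ of rank $d<N$, coefficients $\bs\beta$, and i.i.d.\ centered Gaussian errors of unknown variance. The usual two-sided $t$-tests of $\beta_i=0$ fall under Setting 2. Here $\nu=N-d$, and $\bs\Sigma$ is the correlation matrix obtained from $(\bs Z'\bs Z)^{-1}$. The diagonal entries of this inverse are at most $1/\lambda_{\min}(\bs Z'\bs Z)$, so
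\[
\lambda_{\min}(\bs\Sigma)\ge\lambda_{\min}(\bs Z'\bs Z)/\lambda_{\max}(\bs Z'\bs Z).
\]
Theorem \ref{t:t} therefore covers well-conditioned designs of any size. It needs no knockoff variables and does not require $N\ge2d$.

\begin{corollary}
Suppose that the condition number of $\bs Z'\bs Z$ is at most $1/\tau$, and that variables are selected by a symmetric procedure applied to the least squares $p$-values. Under Condition \ref{c:valid}a, if $N-d\ge\tau/(1-\tau)$, then $\FDR\le C(\tau,\gamma)\alpha^\gamma$ for every $\gamma\in(0,\tau)$. Under Condition \ref{c:valid}b, the same bound holds for every $\gamma\in(0,1)$ and every $N>d$.
\end{corollary}

\section{Sharpness and Counterexamples}

\subsection{Lower Bounds}

Consider BH applied at level $\alpha/\hat\pi_0$, with the estimate $\hat\pi_0=2(1+\#\{i:P_i>1/2\})/d$ of Storey et al.\ (2004). This procedure is symmetric and satisfies Condition \ref{c:valid}a (Blanchard and Roquain, 2009). Take the equicorrelated global null
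\begin{equation}\label{e:equi}
X_i=W+\sqrt\tau\,\varepsilon_i,\qquad W\sim N(0,1-\tau),
\end{equation}
for which $\lambda_{\min}(\bs\Sigma)=\tau$. As in Finner et al.\ (2007), we condition on the common variables ($W$, and also $S$ in Setting 2) and let $d\to\infty$. The $p$-values are conditionally i.i.d., with distribution function $F$, say. Suppose that
\begin{equation}\label{e:cross}
2\{1-F(1/2)\}\,t<\alpha F(t)\qquad\text{for some }t\in(0,1).
\end{equation}
By the law of large numbers, a rejection then occurs with conditional probability tending to one. Every rejection is false, so $\cW(\alpha)$ is at least the probability of \eqref{e:cross}.

\medskip\noindent{\bf Setting 1.} Given $W=w\ge1$, put $x=w/(1-\tau)$ and $t=2\bar\Phi(x)\le e^{-x^2/2}$. Then
\[
F(t)\ge\bar\Phi(\sqrt\tau\,x)\ge e^{-\tau x^2/2-Cw},\qquad1-F(1/2)\le\bar\Phi\Big(\frac{w-1}{\sqrt\tau}\Big)\le e^{-w^2/(2\tau)+Cw}.
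\]
It follows that
\[
\frac{2\{1-F(1/2)\}\,t}{F(t)}\le\exp\Big\{-\frac{w^2}{2\tau(1-\tau)}+Cw\Big\}.
\]
So \eqref{e:cross} holds when $W\ge\sqrt{2\tau(1-\tau)L}+C$. This event has probability at least $\alpha^\tau e^{-C\sqrt L}$, which completes the proof of Theorem \ref{t:z}.

\medskip\noindent{\bf Setting 2.} Constants may now depend on $\nu$. The median of an absolute $t_\nu$ variable is at most one, so $P_i>1/2$ implies $|X_i|<S$.

First, given $S=s\le1$, let $t$ be the $p$-value corresponding to $|X_i|=1$. Then $t\le Cs^\nu$, $F(t)\ge c$ and $1-F(1/2)\le Cs$, whatever the value of $W$. So \eqref{e:cross} holds when $S\le c\alpha^{1/(\nu+1)}$. This event has probability at least $c\alpha^{\nu/(\nu+1)}$.

Second, if $S\le1$ and $W\ge1+\sqrt{2\tau L}$, then $1-F(1/2)\le\alpha/2$, and \eqref{e:cross} holds at $t=1/2$. This event has probability at least $\alpha^{\tau/(1-\tau)}e^{-C\sqrt L}$. The two bounds complete the proof of Theorem \ref{t:t}.

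\subsection{The Role of Each Assumption}

Fix $\alpha$, however small, and put $t_d=1/(\alpha d)$ for $d>1/\alpha$. Note that $(m/d)(1-t_d)^m\le\alpha$ for every $m$. The first three examples work for every $\tau\in(0,1)$, and hence for arbitrarily weak correlation.

\medskip\noindent{\bf One-sided tests.} Reject all hypotheses if $\max_iP_i\le1-t_d$, and none otherwise. This is a symmetric, monotone procedure satisfying Condition \ref{c:valid}a. Apply it to $P_i=\bar\Phi(X_i)$ under \eqref{e:equi}. It rejects when $\min_iX_i$ exceeds a threshold asymptotic to $-\sqrt{2\log d}$. Since $\min_iX_i$ is asymptotic to $-\sqrt{2\tau\log d}$, the FDR tends to one.

\medskip\noindent{\bf Validity for exactly uniform nulls only.} Reject all hypotheses if $\min_iP_i\ge t_d$, and none otherwise. This symmetric procedure has $\FDR\le\alpha$ for independent, exactly uniform nulls. For two-sided $z$-tests under \eqref{e:equi}, its FDR tends to one by the same comparison of extremes.

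\medskip\noindent{\bf No symmetry.} Let $d=2m$, and let $i^*$ be the first index that minimizes $P_i$ over $i\le m$. Reject hypothesis $m+i^*$ if $P_{m+i^*}\le\alpha$, and reject nothing else. Condition \ref{c:valid}a holds. Under the global null, let the pairs $(X_i,X_{m+i})$ be independent, each with correlation $1-\tau$, so that $\lambda_{\min}(\bs\Sigma)=\tau$. For two-sided $z$-tests, $|X_{i^*}|\to\infty$ in probability and $X_{m+i^*}=(1-\tau)X_{i^*}+O_p(1)$. The FDR again tends to one.

\medskip\noindent{\bf No eigenvalue bound.} In Setting 1, let $\tau\to0$ in \eqref{e:equi}. The probability that \eqref{e:cross} holds at $t=1/2$ tends to $1/2$. So the adaptive procedure of Section 5.1 has worst-case FDR at least $1/2$ over all correlation matrices, at every level. This agrees with the calculation under perfect correlation in Blanchard and Roquain (2009).

\section{Concluding Remarks}

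For symmetric procedures and two-sided Gaussian tests, validity under independence with super-uniform nulls implies an FDR bound free of the dimension, provided the smallest eigenvalue is bounded away from zero. For $z$-tests, that eigenvalue bound is the exact exponent. The loss of a power of $\alpha$ comes from adapting to $\pi_0$, since it disappears for procedures with the guarantee $\pi_0\alpha$. Although two-sided tests fall outside the classical theory of positive regression dependence, they have a general robustness that one-sided tests lack.

Two questions remain. The constants in our proof are too large to recommend a numerical level at $\alpha=0.05$, and the true size of the subpolynomial factor in Theorem \ref{t:z} is unknown. Also, the PLTDN methods of Ghosh and Sarkar (2025) need only a lower bound on the conditional variances $\mathrm{Var}(X_i\mid\bs X_{-i})$, which is weaker than our eigenvalue assumption. We do not know whether Theorem \ref{t:z} holds under that weaker assumption.

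\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. In \emph{Advances in Cryptology, CRYPTO 2019}.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.

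Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

D\"umbgen, L. and Wellner, J. A. (2020). The density ratio of Poisson binomial versus Poisson distributions. \emph{Statist. Probab. Lett.} 165.

Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. \emph{Ann. Statist.} 35, 1432--1455.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.

Ghosh, D. and Sarkar, S. K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

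Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 649--679.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Sarkar, S. K. (2002). Some results on false discovery rate in stepwise multiple testing procedures. \emph{Ann. Statist.} 30, 239--257.

Sarkar, S. K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. \emph{J. Statist. Plann. Inference} 236.

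Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186.

Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. \emph{Ann. Statist.} 52, 580--601.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\endgroup

\section*{Appendix A}

\subsection*{A.1\quad Proof of Lemma \ref{l:profile}}

Write $\sigma^2=1-\tau$, and let $\bs\Gamma$ be the covariance matrix of $\bs W=(W_1,\dots,W_n)$. Let $m_k$ be the smallest median of the $k$th largest of the $|W_i|$. For real $x$, put
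\[
N(x)=\#\{i:|W_i|\ge x\},\qquad Q(x)=\#\{k:m_k\ge x\}.
\]
The following result shows that $N$ stays close to the deterministic function $Q$, and that $Q$ falls off at a Gaussian rate whatever the correlations.

\begin{result}\label{r:Q}
(i) For real $x$ and $s\ge0$, each of the events $\{N(x-s)<Q(x)\}$ and $\{N(x+s)>Q(x)\}$ has probability at most $\bar\Phi(s/\sigma)\le\frac12e^{-s^2/(2\sigma^2)}$.

\noindent (ii) For $a\ge0$ and $b\ge2$,
\[
Q(a-3)\ge\tfrac1{10}\,e^{(b-2)^2/2}\,Q\big(\sqrt{a^2+b^2}\big).
\]
\end{result}

\noindent\emph{Proof of (i).} The $k$th largest $|W_i|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, and its law has no atoms. By the Gaussian isoperimetric inequality (Borell, 1975), it deviates from $m_k$ by at least $s$ in a given direction with probability at most $\bar\Phi(s/\sigma)$. Apply this with $k=Q(x)$ and $k=Q(x)+1$. If that index is outside $\{1,\dots,n\}$, the corresponding event is empty.

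\medskip\noindent\emph{Proof of (ii).} Let $x=\sqrt{a^2+b^2}$, and assume $k=Q(x)\ge1$. Let $\bs W'$ be an independent copy of $\bs W$. Then
\[
\bs W^{(1)}=(a\bs W-b\bs W')/x,\qquad\bs W^{(2)}=(b\bs W+a\bs W')/x
\]
are independent, and each has the law of $\bs W$. With probability at least $1/2$, there are $k$ indices with $|W_i|\ge x$. Given $\bs W$, at least half of these have $|W_i'|\le2$ with probability at least $0.9$, by Markov's inequality and $2\bar\Phi(2)<0.05$. Hence, with probability at least $0.45$,
\[
N^*:=\#\{i:|W_i^{(1)}|\ge a-2,\ |W_i^{(2)}|\ge b-2\}\ge k/2 .
\]
Let $N^{(1)}$ be the counting function of $\bs W^{(1)}$. Given $\bs W^{(1)}$, the mean of $N^*$ is at most $e^{-(b-2)^2/2}N^{(1)}(a-2)$. So $N^*$ is at most five times this quantity with probability at least $0.8$. It follows that $N^{(1)}(a-2)\ge ke^{(b-2)^2/2}/10$ with probability at least $1/4$. By (i), $N^{(1)}(a-2)>Q(a-3)$ has probability at most $\bar\Phi(1)<1/4$. The claim follows. \qed

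\medskip\noindent\emph{Proof of Lemma \ref{l:profile}(i).} We adapt the first-crossing argument of Wei (2026, Theorem 3.1). Since $(y-w)^2/(2\tau)\ge y(y-w)-\tau y^2/2$,
\[
\frac{f(y)}{2n\phi(y)}\le\frac{G_y(\bs W)}{\sqrt\tau},\qquad G_y(\bs w)=\frac1n\sum_i\cosh(yw_i)\,e^{-\sigma^2y^2/2}.
\]
Each $G_y$ is even and convex, and $EG_y(\bs W)=1$. For a closed, symmetric, convex set $\mathcal K$, exponential tilting gives
\[
E\{G_y(\bs W)\ind_{\mathcal K}(\bs W)\}=\frac1n\sum_i\Pr(\bs W+y\bs\Gamma_i\in\mathcal K),
\]
where $\bs\Gamma_i$ is the $i$th column of $\bs\Gamma$. By Anderson's (1955) inequality, each probability on the right is nonincreasing in $y\ge0$.

Take $0\le y_1<\dots<y_m$ and $y_{m+1}=y_m$. Let $\mathcal K_l=\{\bs w:\max_{j\le l}G_{y_j}(\bs w)\le x\}$ and $\mathcal K_0=\mathbb R^n$. These sets are closed, symmetric and convex. Hence
\[
x\Pr(\bs W\notin\mathcal K_m)\le\sum_{l=1}^mE\{G_{y_l}(\ind_{\mathcal K_{l-1}}-\ind_{\mathcal K_l})\}\le\sum_{l=1}^m\big[E\{G_{y_l}\ind_{\mathcal K_{l-1}}\}-E\{G_{y_{l+1}}\ind_{\mathcal K_l}\}\big]\le1 .
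\]
Continuity in $y$ gives $\Pr\{\sup_yG_y(\bs W)>x\}\le1/x$, which proves (i).

\medskip\noindent\emph{Proof of Lemma \ref{l:profile}(ii).} Result \ref{r:Q}(ii), with $a=y+3$ and $b=5$, gives $Q(y)\ge2Q(y+8)$. Put $r=s+8$. By Result \ref{r:Q}(i), outside an event of probability at most $e^{-s^2/(2\sigma^2)}$,
\[
N(y-s)\ge Q(y)\ge2Q(y+8)\ge2N(y+r).
\]
At least $N(y+r)$ of the $|W_i|$ then lie within $r$ of $y$. Consequently the indices with $|W_i|\ge y+r$ contribute at most $N(y+r)\le f(y)/\phi(r/\sqrt\tau)$ to $\bar F(y)$.

For any other index, put $z_i=(y-|W_i|)/\sqrt\tau\ge-r/\sqrt\tau$. The ratio $\bar\Phi/\phi$ is decreasing, so
\[
\int_y^\infty f_i\le2\bar\Phi(z_i)\le\frac{2\phi(z_i)}{\phi(r/\sqrt\tau)}\le\frac{2f_i(y)}{\phi(r/\sqrt\tau)}.
\]
Altogether, $\bar F(y)\le3f(y)/\phi(r/\sqrt\tau)\le8e^{r^2/(2\tau)}f(y)$.

\medskip\noindent\emph{Proof of Lemma \ref{l:profile}(iii).} Let $\delta=\tau/50$, let $x\ge\kappa$ be an integer, and put $k=Q\{(1-2\delta)x\}$. Apply Result \ref{r:Q}(ii) with $a=(1-3\delta)x$ and $b^2=(2\delta-5\delta^2)x^2\ge1.9\delta x^2$. Since $\kappa_0$ is large, this gives $Q\{(1-4\delta)x\}\ge e^{0.9\delta x^2}k$. By Result \ref{r:Q}(i), outside an event of probability at most $e^{-\delta^2x^2/2}$,
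\[
N\{(1-\delta)x\}\le k,\qquad N\{(1-5\delta)x\}\ge e^{0.9\delta x^2}k .
\]
Each index with $(1-5\delta)x\le|W_i|<(1-\delta)x$ has $f_i(x)\ge\phi_\tau(5\delta x)=ce^{-\delta x^2/4}$. Hence $f(x)\ge cke^{0.65\delta x^2}$.

The indices with $|W_i|\ge(1-\delta)x$ contribute at most $Ck$ to $f(x+1)$. Every other index has $f_i(x+1)\le e^{-\delta x/\tau}f_i(x)$. Thus
\[
f(x+1)\le\big(e^{-x/50}+Ce^{-0.65\delta x^2}\big)f(x)\le e^{-x/60}f(x).
\]
By a union bound, this holds for all integers $x\ge\kappa$ outside an event of probability at most $e^{-c\kappa^2}$. Finally, for $y\ge\kappa$ take $x=\lceil y\rceil$. Convexity of $\log f(y)+y^2/(2\tau)$ gives
\[
\frac{f'(y)}{f(y)}\le\log\frac{f(x+1)}{f(x)}+\frac{2x+1-2y}{2\tau}\le-\frac x{60}+\frac3{2\tau}\le-\frac y{100}.
\]
This is Condition \ref{c:tail}. \qed

\subsection*{A.2\quad A Binomial Inequality}

The following bound is known; see D\"umbgen and Wellner (2020) for a more general version. We write $\Bin(z;m,q)$ and $\Po(z;\lambda)$ for the binomial and Poisson mass functions.

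\begin{result}\label{r:bin}
For integers $m,z\ge0$ and $0<q<1$, $\Bin(z;m,q)\le(1-q)^{-1}\Po(z;mq)$.
\end{result}

\begin{proof}
We may assume that $m\ge1$ and $z\le m$. Then
\[
\frac{\Bin(z;m,q)}{\Po(z;mq)}=\frac{\Po(m-z;m-mq)}{\Po(m;m)}.
\]
The function $\lambda\max_k\Po(k;\lambda)$ equals $\lambda^{k+1}e^{-\lambda}/k!$ on $[k,k+1]$, so it is nondecreasing in $\lambda$. Comparing its values at $m-mq$ and $m$ bounds the ratio by $(1-q)^{-1}$.
\end{proof}

\end{document}
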